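\documentclass[11pt]{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{enumitem}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Pbb}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\U}{\mathbb{U}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Pc}{\mathcal{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\norm}[1]{\lVert #1 \rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Vs}{V^{\mathrm{str}}}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\spn}{sp}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\Ent}{Ent}
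\DeclareMathOperator{\Imb}{Imb}
\DeclareMathOperator{\Reg}{Reg}

\title{What Must We Know About Compliance to Learn Treatments?\\
\large STRUT: Structural Treatment Learning under Unmodelled Take-up}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a bandit with noncompliance, treatment effects are recovered from recommendation effects by inverting a compliance matrix. With rich contexts this matrix varies from person to person, and general methods assume that it, or some function derived from it, can be learned. We ask what is possible when it is an arbitrary function of the context, known only to take values in a family $\Pc$.

We show that treatment policies can be learned from every finite model $\F$ of treatment effects if and only if the convex hull of $\Pc$ contains no singular matrix. In that case STRUT, an algorithm that never estimates compliance, finds an $\varepsilon$-optimal policy in $O(KL^2\log|\F|/\varepsilon^2)$ rounds, where $K$ is the number of treatments and $L$ bounds the inverses on the hull. Its confidence sequences remain valid under arbitrary compliance. We also characterize when the problem reduces to regression, when weaker outcome models suffice, and when recommendation welfare and treatment learning can both be had at the root-$n$ rate. For $K\ge3$ treatments and noncompliance at most $\eta$, learning is possible exactly when $\eta<1/2$, it reduces to regression exactly below an explicit threshold of order $K^{-1/2}$, and the two objectives are compatible only when $\eta=0$. The same methods refute the nonasymptotic form of a rich-context conjecture of Della Penna.
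\end{abstract}

\section{Introduction}

A learner that can only recommend sees treatments through other people's choices. It issues a recommendation $Z$, a patient or clinician selects a treatment $X$, and the reward follows from $X$. Under a homogeneity assumption, the mean rewards $g(w)$ of the recommendations and $\mu(w)$ of the treatments at context $w$ satisfy
\[
g(w)=P(w)\mu(w),
\]
where $P(w)$ is the compliance matrix. Della Penna~\cite{brace} distinguishes three goals in this setting:
\begin{enumerate}[leftmargin=2em]
\item \textbf{REC:} collect high reward through recommendations;
\item \textbf{TRT:} find a good policy for assigning treatments directly;
\item \textbf{INF:} give intervals for policy values that are valid at all times.
\end{enumerate}
The BRACE algorithm of that paper handles finitely many contexts by estimating each $P(w)$ and inverting it once the estimate is certified. Two questions are left open. Rich contexts are addressed by a conjecture, which presumes accurate nuisance estimates and a stabilized inverse. The thesis that one must choose among the goals is supported by examples and simulations, but not by a lower bound.

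Accurate estimation of $P(\cdot)$ is a demanding premise. Take-up depends on cost, habit and trust, and it may be irregular even where the treatment effect is simple. This paper determines when the premise can be dropped.

\subsection*{Compliance as a Set Rather Than a Model}

We assume only that $P(w)$ lies in a set $\Pc$. The set might say that most people follow advice, or that nobody defies it. No regularity in $w$ is imposed, so $P(\cdot)$ cannot in general be estimated at any rate.

With two treatments there is a familiar way out. If encouragement always raises take-up, the better recommendation is the better treatment. With three treatments this fails, because a recommendation also moves people between the treatments that were not recommended. Some inversion is needed, and the matrix to be inverted cannot be learned.

The main idea is that one can act like $P(w)^{-1}$ on average without being close to it. Each round, the learner picks a matrix $M$ that offsets the errors accumulated so far. A minimax argument shows that a suitable $M$ always exists when every \emph{mixture} of matrices in $\Pc$ is invertible. Conversely, rich contexts can imitate any such mixture, so the condition is necessary.

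Our results are as follows.
\begin{enumerate}[leftmargin=2em]
\item We characterize the families $\Pc$ under which a model of treatment effects suffices for TRT. The algorithm, \textbf{STRUT} (\textbf{s}tructural \textbf{tr}eatment learning under \textbf{u}nmodelled \textbf{t}ake-up), has no dependence on the number of contexts or the complexity of $P(\cdot)$. We prove a corresponding lower bound on its rate.
\item We characterize when TRT reduces to least-squares regression. Outside that class, every method based on convex empirical risk minimization needs superpolynomially many rounds or calls, even where few samples suffice statistically.
\item We characterize when a model of the optimal policy suffices, and when no outcome model is needed. The construction behind the second result refutes the conjecture of~\cite{brace} in its nonasymptotic form.
\item We characterize when REC and TRT are compatible, and determine the order of the tradeoff when they are not.
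\item We work out these conditions for bounded noncompliance and for encouragement designs without defiers.
\end{enumerate}

\section{Related Literature}
\label{sec:related}

\paragraph{Bandits with noncompliance.}
The setting originates with Della Penna, Reid, and Balduzzi~\cite{dellapenna2016} and Kallus~\cite{kallus2018}, who introduced the homogeneous instrument-armed bandit. Zhao et al.~\cite{zhao2024} identify the best treatment under a single unknown first-stage matrix, which they estimate. Ngo et al.~\cite{ngo2021} let compliance respond to incentives, with effects that do not depend on a context. We take the contextual model and the three goals from~\cite{brace}.

\paragraph{Instruments with flexible function classes.}
Orthogonal methods use an estimated first stage~\cite{syrgkanis2019}, and yield asymptotic confidence sequences under rate conditions on the nuisances~\cite{dalal2024,oprescu2025}. Minimax estimators use a class of test functions, which must be closed under conditional expectation~\cite{dikkala2020} or contain a dual solution~\cite{bennett2023}. Both requirements restrict how compliance varies with $w$. Smucler, Robins, and Rotnitzky~\cite{smucler2025} explain why uniformly valid inference is hard under weak identification. Closest in spirit is the reinforcement-learning work of Xie and Jiang~\cite{xie2021}, who replace closedness by a pointwise condition on the transition kernel. We know of no earlier necessary and sufficient condition for dispensing with a first-stage model.

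\paragraph{Monotonicity and multiple treatments.}
For a binary treatment, the role of a one-signed first stage is classical~\cite{imbens1994}; see~\cite{cui2021} for policy learning. Behaghel et al.~\cite{behaghel2013} and Bhuller and Sigstad~\cite{bhuller2024} ask when two-stage least squares with several treatments gives properly weighted averages of effects. We ask what any procedure can learn when effects follow a model in the observed context.

\paragraph{Approachability and balancing.}
STRUT applies Blackwell's approachability argument~\cite{blackwell1956} with an exponential potential~\cite{cbl2006}. Passing a family of tests without being accurate is the theme of defensive forecasting~\cite{vovk2005} and multicalibration~\cite{hebert2018}, which Kim et al.~\cite{kim2022} use in place of propensity estimation. Bounding bias by an observed imbalance is standard for balancing weights~\cite{hirshberg2021}. Our addition is the use of these tools to invert an unknown matrix, and the exact condition under which that works.

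\paragraph{Lower bounds by mixing.}
The convex-hull method is Le Cam's~\cite{lecam1973}, and hiding a mixture in a continuous covariate follows Robins and Ritov~\cite{robins1997}. Convex hulls of models also govern adversarial decision making~\cite{foster2022}.

\paragraph{Oracles and tradeoffs.}
Under direct control, realizable contextual bandits reduce to regression~\cite{foster2020,simchilevi2022}. Hazan and Koren~\cite{hazan2016} prove oracle lower bounds for online learning. Tradeoffs between regret and estimation appear in~\cite{erraqabi2017,simchilevi2023}. Our proof that REC and TRT conflict adapts the local-observability argument of partial monitoring~\cite{bartok2014}.

\section{The Rich-Context Model and the Classification}
\label{sec:model}

Recommendations and treatments both lie in $[K]$, with $K\ge2$. Units $(W_t,C_t,Y_t(1),\dots,Y_t(K))$ are i.i.d. The context $W_t$ lies in an arbitrary measurable space, $C_t:[K]\to[K]$ is a compliance type, and rewards lie in $[0,1]$. The learner sees $W_t$, chooses $Z_t$, and observes $X_t=C_t(Z_t)$ and $Y_t=Y_t(X_t)$. Put
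\[
P(w)_{zx}=\Pbb(C(z)=x\mid W=w),\qquad \mu_x(w)=\E[Y(x)\mid W=w].
\]
Every environment in this paper satisfies the assumption used in~\cite{brace}.

\begin{assumption}[Homogeneity]\label{asm:hom}
For all $x,x'$, $\E[Y(x)-Y(x')\mid W,C]=\mu_x(W)-\mu_{x'}(W)$.
\end{assumption}

Let $\U=\one^\perp\subset\R^K$, let $J$ be the orthogonal projection onto $\U$, and let $\spn(u)=\max_xu_x-\min_xu_x$. Unmarked vector norms are Euclidean. Write $\mu=b\one+\tau$, where $b$ is a baseline and $\tau=J\mu$ is the \emph{effect function}. Assumption~\ref{asm:hom} says that $\E[Y(x)\mid W,C]-\mu_x(W)$ does not depend on $x$. This quantity has mean zero given $W$, so
\begin{equation}\label{eq:moment}
\E[Y_t-\tau_{X_t}(W_t)\mid W_t,Z_t,\text{past}]=b(W_t).
\end{equation}
The baseline is never modelled.

\paragraph{Performance.}
A treatment policy $\pi$ has value $\Vs(\pi)=\E\,\mu_{\pi(W)}(W)$ and error
\[
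\err(\pi)=\E\max_x\mu_x(W)-\Vs(\pi).
\]
The greedy policy $\pi_f$ of a function $f$ satisfies $\err(\pi_f)\le\E\spn(f(W)-\tau(W))$. Recommendation regret against a class $\Pi_{\mathrm{rec}}$ is
\[
\Reg_n=n\max_{\pi\in\Pi_{\mathrm{rec}}}\E\,Y(C(\pi(W)))-\E\sum_{t\le n}Y_t.
\]

\paragraph{Effect classes.}
An \emph{effect class} $\F$ is a set of functions with values in $\B=\{u\in\U:\spn(u)\le1\}$. A $\rho$-net is a set of $\B$-valued functions that approximates each $f\in\F$ within $\rho$ in the distance $\sup_w\spn(f(w)-f'(w))$. Let $\Ent(\rho)$ be the logarithm of the smallest size of a $\rho$-net. For finite classes, $\Ent(0)=\log|\F|$. Note that $\norm{u}_\infty\le\spn(u)$ on $\U$.

\paragraph{Compliance families.}
A \emph{compliance family} is a nonempty compact set $\Pc$ of row-stochastic matrices with
\[
c_0:=\min_{P\in\Pc}\min_zP_{zz}>0.
\]
A \emph{$\Pc$-environment} is one with $P(w)\in\Pc$ for all $w$. Let $Q_P$ be the map $u\mapsto JPu$ on $\U$. Since $P\one=\one$, the matrix $P$ is invertible exactly when $Q_P$ is. Consider five conditions on $\Pc$.
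\begin{description}[leftmargin=5em,labelwidth=4.5em]
\item[(Hull)] Every matrix in $\conv\Pc$ is invertible.
\item[(Mult)] Some linear map $A$ on $\U$ satisfies $\ip{u}{AQ_Pu}\ge\norm{u}^2$ for all $P\in\Pc$ and $u\in\U$.
\item[(Scale)] For some invertible $Q_0$, every $P\in\Pc$ has $Q_P=\kappa_PQ_0$ with $\kappa_P>0$.
\item[(Exact)] (Scale) holds with $\kappa_P\equiv1$.
\item[(Align)] (Scale) holds with $Q_0$ a permutation of the coordinates.
\end{description}
Each of the last two implies (Scale), and (Scale) $\Rightarrow$ (Mult) $\Rightarrow$ (Hull). Under (Hull), define
\[
L=\max_{P\in\conv\Pc}\max_x\norm{e_x^\top P^{-1}}.
\]
This is at most $\max_{P\in\conv\Pc}\norm{P^{-1}}_\infty$. It is at least $1$, because $e_1^\top$ is a convex combination of the rows of $P^{-1}$.

Call a task \emph{solvable} if some learner's worst-case expected error, over the $\Pc$-environments that meet the stated premise, tends to zero with the number of rounds.

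\begin{theorem}[Classification]\label{thm:class}
Let $\Pc$ be a compliance family. Each statement below is quantified over all context spaces.
\begin{enumerate}[leftmargin=1.5em]
\item \textbf{Effect model.} TRT is solvable for every finite $\F$, given $\tau\in\F$, if and only if \textup{(Hull)} holds.
\item \textbf{Regression.} A learner that accesses $\F\ni\tau$ only through convex empirical risk minimization can reach error $\varepsilon$, with rounds and calls polynomial in $1/\varepsilon$ and $\Ent(c\varepsilon^2)$ for a constant $c>0$, if and only if \textup{(Mult)} holds.
\item \textbf{Policy model.} TRT is solvable for every finite policy class, given that it contains a policy of error zero, if and only if \textup{(Scale)} holds.
\item \textbf{No model.} Estimation of $\Vs(\pi)-\Vs(\pi')$ is solvable for every pair of policies if and only if \textup{(Exact)} holds.
\item \textbf{Both objectives.} One learner can guarantee $\Reg_n=O(\sqrt n)$ and $\E\err=O(1/\sqrt n)$ whenever $\tau\in\F$, with constants depending only on $\Pc$, $|\F|$ and $|\Pi_{\mathrm{rec}}|$, if and only if \textup{(Align)} holds.
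\end{enumerate}
\end{theorem}

Item 1 follows from Proposition~\ref{prop:singular} and Theorem~\ref{thm:strut}. Item 2 is Theorem~\ref{thm:oracle}, and Items 3 and 4 are Theorem~\ref{thm:weak}. Item 5 follows from Proposition~\ref{prop:singular} and Theorem~\ref{thm:conflict}.

\section{Hidden Mixtures and Identification}
\label{sec:mix}

If each $P(w)$ is invertible, then $\mu$ is identified. This section shows why identification is not enough, and builds the environments used in all our lower bounds. Put $r_0=c_0/(12K)$.

\begin{lemma}[Realization]\label{lem:real}
For each $P\in\Pc$ and $u\in\R^K$ with $\norm{u}_\infty\le r_0$, there is a homogeneous population with binary rewards, compliance matrix $P$, means $\mu=\frac12\one+u$, and
\begin{equation}\label{eq:law}
\Pbb(X=x,Y=y\mid Z=z)=\tfrac12P_{zx}+(2y-1)(Pu)_z\,\I\{x=z\}.
\end{equation}
\end{lemma}

\begin{proof}
Draw $C(z)$ from row $z$ of $P$, independently over $z$, and set
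\[
h(C)=\sum_z\Bigl(\frac{(Pu)_z}{P_{zz}}\I\{C(z)=z\}-u_{C(z)}\Bigr).
\]
The summands are independent with mean zero, and $|u_x+h(C)|\le3Kr_0/c_0=1/4$. Given $C$, let $Y(x)$ be Bernoulli with mean $\frac12+u_x+h(C)$. Homogeneity holds and $\mu=\frac12\one+u$. Conditioning on $C(z)=x$ fixes only the $z$th summand, so
\[
\E[Y(x)\mid C(z)=x]=\tfrac12+\I\{x=z\}(Pu)_z/P_{zz}.
\]
This gives~\eqref{eq:law}.
\end{proof}

A \emph{recipe} is a finitely supported random pair $(P,u)$ as in Lemma~\ref{lem:real}. Its \emph{signature} is $(\bar P,\bar g)=(\E P,\E[Pu])$. A recipe generates a random $\Pc$-environment: let $W$ be uniform on $[0,1]$, cut $[0,1]$ into $S$ equal cells, and give each cell an independent draw. A worst-case risk is at least the average risk in this random environment.

In the \emph{fresh experiment}, each of the $n$ rounds instead uses a new draw from the recipe. The parameter of a cell is then defined as the draw at its first visit, or as an independent draw if it is never visited.

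\begin{lemma}[Mixing]\label{lem:mix}
Fix any learner and any $n$.
\begin{enumerate}[leftmargin=1.5em]
\item The joint laws of the cell parameters and the transcript in the two experiments are within $n^2/S$ in total variation.
\item In the fresh experiment, $(X,Y)$ given $(W,Z)$ and the past follows~\eqref{eq:law} with $(P,Pu)$ replaced by the signature. Given the transcript up to any time, the cell parameters are independent. Unvisited cells have the prior law, and visited cells have the posterior law from their first observation.
\item For signatures $(\bar P,\bar g)$ and $(\bar P,\bar g')$, a fresh round with recommendation $z$ contributes at most $6(\bar g_z-\bar g_z')^2/c_0$ to the Kullback--Leibler divergence.
\end{enumerate}
\end{lemma}

\begin{proof}
The experiments can be coupled to agree until a cell is visited twice, which has probability at most $n^2/S$. Item 2 holds because~\eqref{eq:law} is linear in $(P,Pu)$ and the likelihood factors over the draws. For Item 3, the laws differ only on the event $X=z$. There $Y$ is Bernoulli with means in $[1/4,3/4]$ that differ by $|\bar g_z-\bar g_z'|/\bar P_{zz}$. The $\chi^2$ bound gives divergence at most $\frac{16}{3}(\bar g_z-\bar g'_z)^2/\bar P_{zz}$.
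\end{proof}

The lemma and its proof also apply when different recipes are used on different blocks of cells. Unless stated otherwise, we let $S\to\infty$ with $n$ fixed and work in the fresh experiment.

\begin{proposition}[A singular mixture prevents learning]\label{prop:singular}
If \textup{(Hull)} fails, there are $\varepsilon_0>0$ and a class $\F$ of two constant functions such that, for every $n$, every learner has worst-case expected error at least $\varepsilon_0$.
\end{proposition}

\begin{proof}
Take a finitely supported random $P\in\Pc$ and $v\ne0$ with $(\E P)v=0$ and $\norm{v}_\infty\le r_0$. The vector $v$ is not constant, since $(\E P)\one=\one$. Let $\F=\{Jv,-Jv\}$. The recipes $(P,v)$ and $(P,-v)$ have the same signature, so the output has the same law under both. For every policy, the two errors sum to $\spn(v)$. Take $\varepsilon_0=\spn(v)/2$.
\end{proof}

Conjecture~8.3 of~\cite{brace} proposes that confidence sequences for $\Vs$ can be constructed when the estimated inverse is stable and the product remainder of the two nuisance errors is $o_p(t^{-1/2})$. Confidence sequences are defined there by nonasymptotic coverage at all times. Under that definition, the hypotheses do not allow the intervals to shrink.

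\begin{proposition}[Nuisance rates do not give shrinking confidence sequences]\label{prop:conj}
Let $K=2$, $P_\kappa=\kappa I+(1-\kappa)\one\one^\top/2$ and $\Pc=\{P_\kappa:\frac12\le\kappa\le1\}$. Let $\mathfrak E$ consist of the $\Pc$-environments with $W$ uniform on $[0,1]$ and $(P,\mu)$ constant on the dyadic intervals of some length.
\begin{enumerate}[leftmargin=1.5em]
\item One pair of nuisance estimators has bounded inverse and $L^2$ errors $O_p(t^{-3/8})$ in every environment of $\mathfrak E$.
\item There is $\mathcal E_0\in\mathfrak E$ with the following property. If intervals for the value of treatment $1$ have time-uniform coverage $1-\delta$ throughout $\mathfrak E$, then under $\mathcal E_0$, with probability at least $1-2\delta$, all of them have length at least $1/256$.
\end{enumerate}
\end{proposition}

\begin{proof}
For Item 1, explore uniformly and use histograms on about $t^{1/4}$ dyadic cells, with $\hat\kappa$ clipped to $[\frac12,1]$ and $\hat\mu=P_{\hat\kappa}^{-1}\hat g$. Eventually these cells refine the true partition, and each holds about $t^{3/4}$ observations.

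For Item 2, let $\mathcal E_0$ use the pair $(P_{3/4},0)$ everywhere. Here $r_0=1/32$. With $u=(1,-1)/64$, give equal weight to $(P_1,-u)$ and $(P_{1/2},2u)$. This recipe has signature $(P_{3/4},0)$, so its fresh transcript has the law of $\mathcal E_0$. As $S\to\infty$ through powers of two, its value for treatment $1$ tends in probability to $\frac12+\frac1{128}$. Hence under $\mathcal E_0$, with probability at least $1-\delta$, the first $n$ intervals all reach $\frac12+\frac1{256}$. With probability at least $1-\delta$ they all contain $\frac12$. Let $n\to\infty$.
\end{proof}

Asymptotic confidence sequences are not affected by this example. For nonasymptotic ones, we now replace the rate hypothesis by a model of effects.

\section{The STRUT Algorithm}
\label{sec:alg}

Assume (Hull). Let $\mathcal M$ be the set of $K\times K$ matrices $M$ with $M\one=\one$ whose rows have norm at most $L$. Matrix inner products are Frobenius.

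\begin{lemma}[One matrix answers the whole family]\label{lem:response}
For every $G\in\R^{K\times K}$ there is $M\in\mathcal M$ such that
\begin{equation}\label{eq:response}
\ip{G}{MP-I}\le0\qquad\text{for all }P\in\conv\Pc.
\end{equation}
\end{lemma}

\begin{proof}
The expression is affine in each of $M$ and $P$, and both sets are compact and convex. By the minimax theorem,
\[
\min_{M\in\mathcal M}\max_{P\in\conv\Pc}\ip{G}{MP-I}
=\max_{P\in\conv\Pc}\min_{M\in\mathcal M}\ip{G}{MP-I}.
\]
The right side is at most zero, because $P^{-1}\in\mathcal M$.
\end{proof}

Let $M(G)$ be the solution of~\eqref{eq:response} of least Frobenius norm. Finding it is a convex program in $K^2$ variables.

\paragraph{Phases and tests.}
Let $\Pi$ be a finite policy class. Phase $r\ge1$ uses $n=2^r$ new rounds, a resolution $\rho=\rho_r$, and a smallest $\rho$-net $\F_\rho$. For finite $\F$ take $\rho=0$. A \emph{test} is a triple $(s,\pi,f)\in\{\pm1\}\times\Pi\times\F_\rho$. With $N$ the number of tests, set
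\[
\delta_r=\frac{\delta}{r(r+1)},\qquad \ell=\log\frac{2N}{\delta_r},\qquad \sigma=3L\sqrt K,\qquad \lambda=\frac1\sigma\sqrt{\frac\ell n}.
\]

\begin{center}
\fbox{%
\begin{minipage}{0.95\linewidth}
\textbf{Algorithm 1: STRUT (one phase)}\smallskip

\textbf{Input:} working family $\Pc$, effect class $\F$, policy class $\Pi$, confidence $\delta$.
\begin{enumerate}[leftmargin=1.5em]
\item For $t=1,\dots,n$:
\begin{enumerate}[leftmargin=1.5em]
\item Form probability weights $\omega_t(s,\pi,f)\propto\exp\bigl(\lambda s\sum_{i<t}D_i(\pi,f)\bigr)$.
\item Observe $W_t$. Set $G_t=\sum_{s,\pi,f}\omega_t(s,\pi,f)\,s\,e_{\pi(W_t)}f(W_t)^\top$ and $M_t=M(G_t)$.
\item Draw $Z_t$ uniformly, observe $(X_t,Y_t)$, and set
\[
\alpha_t^\pi=K(M_t)_{\pi(W_t),Z_t},\qquad
D_t(\pi,f)=\alpha_t^\pi f_{X_t}(W_t)-f_{\pi(W_t)}(W_t).
\]
\end{enumerate}
\item Compute $\hat V(\pi)=\frac1n\sum_t\alpha_t^\pi Y_t$ and $\Imb(\pi)=\max_{f\in\F_\rho}\bigl|\frac1n\sum_tD_t(\pi,f)\bigr|$.
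\item Report $\hat V(\pi)\pm\bigl(\Imb(\pi)+2\sigma\sqrt{\ell/n}+\sigma\rho\bigr)$ until the next phase ends. If $n<K\ell$, report $[0,1]$.
\end{enumerate}
\end{minipage}}
\end{center}

\begin{remark}[What is certified]
The term $\alpha_t^\pi Y_t$ is the orthogonal score of~\cite{brace} with $\hat\mu=0$ and with $M_t$ in place of $\hat P^{-1}$. Its bias is the conditional mean of $D_t(\pi,\tau)$, which need not be small in any round. STRUT makes these biases cancel across rounds. The observed imbalance $\Imb(\pi)$ certifies that they did.
\end{remark}

\section{Theoretical Guarantees}
\label{sec:theory}

\subsection*{Learning from a Model of Effects}

\begin{theorem}[Guarantees for STRUT]\label{thm:strut}
Let $\Pc$ satisfy \textup{(Hull)} and suppose $\tau\in\F$.
\begin{enumerate}[leftmargin=1.5em]
\item \textbf{Validity (INF).} With probability at least $1-\delta/2$, every reported interval contains $\Vs(\pi)$, for all phases and all $\pi\in\Pi$. This holds even if $P(w)$ is singular or lies outside $\Pc$.
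\item \textbf{Width.} In a $\Pc$-environment, with probability at least $1-\delta/2$, all half-widths in all phases are at most
\[
12L\sqrt{K\ell/n}+3L\sqrt K\rho.
\]
\item \textbf{Policy learning (TRT).} In a $\Pc$-environment, run one phase of any length $n$ with $\delta_r=1/2$ and $\Pi=\{\pi_f:f\in\F_\rho\}$. The maximizer $\hat\pi$ of $\hat V$ satisfies, with an absolute implied constant,
\[
\E\err(\hat\pi)=O\Bigl(L\sqrt K\Bigl(\rho+\sqrt{\tfrac{\Ent(\rho)+1}{n}}\Bigr)\Bigr).
\]
\end{enumerate}
\end{theorem}

\begin{proof}
Fix a phase. All claims are trivial if $n<K\ell$, so assume $n\ge K\ell$. Then $3KL\lambda\le1$. Given $W_t$ and the past, $M_t$ is fixed and $Z_t$ is uniform. Under this conditioning,
\[
\E\alpha_t^\pi=1,\qquad \E(\alpha_t^\pi)^2\le KL^2,\qquad|\alpha_t^\pi|\le KL,
\]
and
\begin{equation}\label{eq:drift}
\E D_t(\pi,f)=e_{\pi(W_t)}^\top\bigl(M_tP(W_t)-I\bigr)f(W_t).
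\end{equation}
If $|\xi|\le2|\alpha_t^\pi|+1$, then $|\lambda\xi|\le1$ and $\E\xi^2\le\sigma^2$. Since $e^y\le1+y+y^2$ for $|y|\le1$,
\begin{equation}\label{eq:mgf}
\E e^{\lambda\xi}\le1+\lambda\E\xi+\ell/n\le\exp(\lambda\E\xi+\ell/n).
\end{equation}
This also holds when we condition on the past alone.

\emph{Validity.} Let $\bar\tau\in\F_\rho$ be within $\rho$ of $\tau$, and write
\[
\alpha_t^\pi Y_t=R_t^\pi+D_t(\pi,\bar\tau),\qquad
R_t^\pi=\alpha_t^\pi\bigl(Y_t-\bar\tau_{X_t}(W_t)\bigr)+\bar\tau_{\pi(W_t)}(W_t).
\]
By~\eqref{eq:moment} and $\E\alpha_t^\pi=1$,
\[
\E[R_t^\pi\mid\text{past}]=\Vs(\pi)+\E[D_t(\pi,\tau-\bar\tau)\mid\text{past}].
\]
The last term is at most $(L\sqrt K+1)\rho\le\sigma\rho$ in absolute value. With $\Xi=\max_\pi\bigl|\frac1n\sum_t(R_t^\pi-\E[R_t^\pi\mid\text{past}])\bigr|$, we obtain
\begin{equation}\label{eq:decomp}
|\hat V(\pi)-\Vs(\pi)|\le\Xi+\Imb(\pi)+\sigma\rho.
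\end{equation}
Apply~\eqref{eq:mgf} to $\pm R_t^\pi$ in each round, and sum over signs and policies. This gives $\E e^{\lambda n\Xi}\le Ne^\ell$. By Markov's inequality, $\Xi\le2\ell/(\lambda n)=2\sigma\sqrt{\ell/n}$ except with probability $Ne^{-\ell}=\delta_r/2$. A union bound over $r$ proves Item 1. No property of $P(w)$ was used.

\emph{Width.} Let $\Phi_t=\sum_{s,\pi,f}\exp\bigl(\lambda s\sum_{i\le t}D_i(\pi,f)\bigr)$. By~\eqref{eq:drift} and the first inequality of~\eqref{eq:mgf},
\[
\E[\Phi_t\mid W_t,\text{past}]\le\Phi_{t-1}\Bigl(1+\lambda\ip{G_t}{M_tP(W_t)-I}+\frac\ell n\Bigr).
\]
The inner product is nonpositive by Lemma~\ref{lem:response}, whichever element of $\Pc$ the matrix $P(W_t)$ is. Therefore
\[
\E e^{\lambda n\max_\pi\Imb(\pi)}\le\E\Phi_n\le Ne^\ell.
\]
As before, $\max_\pi\Imb(\pi)\le2\sigma\sqrt{\ell/n}$ except with probability $\delta_r/2$. This proves Item 2.

\emph{Policy learning.} Since $Ne^\ell\le e^{2\ell}$, Jensen's inequality bounds both $\E\Xi$ and $\E\max_\pi\Imb(\pi)$ by $2\sigma\sqrt{\ell/n}$. Also $\err(\pi_{\bar\tau})\le\rho$. By~\eqref{eq:decomp},
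\[
\E\err(\hat\pi)\le\rho+2\bigl(4\sigma\sqrt{\ell/n}+\sigma\rho\bigr),
\]
and $\ell\le2\Ent(\rho)+3$.
\end{proof}

For finite $\F$, the separation rule of BRACE can be applied to these intervals. It certifies the best policy of $\Pi$ after $O(KL^2\ell/\Delta^2)$ rounds, where $\Delta$ is the value gap. If instead $\Ent(\rho)=O(\rho^{-p})$, Item 3 gives the usual regression rate $n^{-1/(2+p)}$, with no smoothness of $P$ or $b$.

\begin{remark}[Reactive compliance]
The proof uses only~\eqref{eq:moment} and~\eqref{eq:drift}. It therefore allows a different matrix $P_t(w)\in\conv\Pc$ in each round, chosen in response to the past, as long as~\eqref{eq:moment} holds.
\end{remark}

\begin{remark}[The family need not be known]
By compactness and continuity of inversion, a family satisfying \textup{(Hull)} lies in a rational polytope of stochastic matrices that satisfies \textup{(Hull)} with constant at most $2L$. Enumerate all rational polytopes satisfying \textup{(Hull)}. The recommendations do not depend on the working family, so in a phase of length $n$ one can run the first $n$ of them on the same data, the $j$th at level $\delta/(j(j+1))$. By Item 1 the intervals may be intersected. Once $n$ exceeds the index $j$ of a suitable polytope, Item 2 holds with $L$ doubled and $\ell$ increased by $\log(j(j+1))$. This index does not depend on $\F$.
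\end{remark}

\begin{theorem}[The hull determines the rate]\label{thm:rate}
Let $\Pc$ satisfy \textup{(Hull)}, let $k\ge1$, and let $n\ge3K^3L^2k/c_0$. For some $\F$ of size $2^k$, every learner has worst-case expected error at least
\[
\frac{L}{56}\sqrt{\frac{c_0k}{n}}.
\]
For learners that recommend uniformly at random, the same holds with an extra factor $\sqrt K$.
\end{theorem}

\begin{proof}
Let $\bar P=\E P$ attain $L$, with $P\in\Pc$ finitely supported. The convex hull of the rows of $\bar P^{-1}$ contains $e_1^\top$, $e_2^\top$ and a point of norm $L$. Its diameter is therefore at least $\max(\sqrt2,L-1)\ge L/2$. Choose $x,y$ so that $d^\top=(e_x-e_y)^\top\bar P^{-1}$ has norm at least $L/2$, and put $v=\bar P^{-1}d/\norm d$. Then
\[
\norm{\bar Pv}=1,\qquad \norm v_\infty\le L,\qquad\spn(v)\ge v_x-v_y\ge L/2.
\]
Let $K'=1$ in general and $K'=K$ for uniform recommendations. Set $\varepsilon=\sqrt{c_0kK'/(48n)}$, so that $\varepsilon L\le r_0$. Cut $[0,1]$ into $k$ equal blocks. For $s\in\{\pm1\}^k$, use the recipe $(P,s_j\varepsilon v)$ on block $j$, and let $\F$ consist of the resulting effect functions.

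By Lemma~\ref{lem:mix}, flipping $s_j$ gives divergence at most $24n\varepsilon^2/(c_0kK')=1/2$, and hence total variation at most $1/2$. For any policy, the errors incurred on block $j$ under the two signs sum to $\varepsilon\spn(v)/k$. Averaging over $s$ and summing over $j$ gives expected error at least $\varepsilon\spn(v)/4\ge\varepsilon L/8$.
\end{proof}

For every family, then, STRUT's rate is optimal up to a factor $O(c_0^{-1/2})$ under uniform exploration, and up to a further $\sqrt K$ among all designs.

\subsection*{When Regression Is Enough}

STRUT keeps a weight for each test, which is impractical for large classes. A \emph{convex oracle} for $\F$ receives contexts $w_1,\dots,w_m$ and a convex function $\Lambda:\U^m\to\R$. It returns some $f\in\F$ that minimizes $\Lambda(f(w_1),\dots,f(w_m))$. We assume that minimizers exist, and a learner must work under any tie-breaking. It may evaluate the returned functions anywhere and may output any policy. Least squares is the case $\Lambda=\sum_i\norm{f(w_i)-y_i}^2$.

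\begin{theorem}[Reduction to regression]\label{thm:oracle}
In the following, $c,\varepsilon_0>0$ and all implied constants depend only on $\Pc$.
\begin{enumerate}[leftmargin=1.5em]
\item Under \textup{(Mult)}, expected error $\varepsilon$ is attainable whenever $\tau\in\F$, using $O((\Ent(c\varepsilon^2)+1)/\varepsilon^4)$ rounds and $O(\varepsilon^{-2}\log(2/\varepsilon))$ least-squares calls.
\item Suppose \textup{(Mult)} fails, and let $k\ge1$. For every learner that uses at most $ce^{k/2}$ rounds and convex-oracle calls, there are a class $\F$, an oracle for it, and a $\Pc$-environment with $\tau\in\F$, such that $\Ent(\rho)=O(k^2/\rho^3)$ for all $\rho\le1$ and the expected error is at least $\varepsilon_0$.
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{Item 1.} Work in the Hilbert space of square-integrable $\U$-valued functions of $W$. The operator $(\mathcal Tf)(w)=AQ_{P(w)}f(w)$ satisfies $\ip f{\mathcal Tf}\ge\norm f^2$ and $\norm{\mathcal T}\le\beta$ for a constant $\beta\ge1$. With $a=\beta^{-2}$ we get $\norm{I-a\mathcal T}\le\sqrt{1-a}$.

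Explore uniformly for $n$ rounds. For $f,h\in\conv\F$, define
\[
\hat\Psi_f(h)=\frac1n\sum_t\Bigl[aK\ip{h(W_t)}{AJe_{Z_t}}\bigl(Y_t-f_{X_t}(W_t)\bigr)+\ip{h(W_t)}{f(W_t)}-\tfrac12\norm{h(W_t)}^2\Bigr].
\]
By~\eqref{eq:moment}, its expectation is
\[
\Psi_f(h)=\ip h{y_f}-\tfrac12\norm h^2,\qquad y_f=f+a\mathcal T(\tau-f).
\]
Let $\zeta=\sup_{f,h}|\hat\Psi_f(h)-\Psi_f(h)|$. Each of the three terms is bounded, Lipschitz, and separately affine in two arguments, once $\norm h^2$ is read as $\ip h{h'}$ at $h'=h$. Its deviation over $\conv\F$ is therefore bounded by its deviation over $\F\times\F$. Hoeffding's inequality on a net gives
\[
\E\zeta=O\bigl(\rho+\sqrt{(\Ent(\rho)+1)/n}\bigr).
\]

Start from any $f_0\in\F$, and let $f_{j+1}\in\conv\F$ maximize $\hat\Psi_{f_j}$ within $\gamma$. Then $f_{j+1}$ maximizes $\Psi_{f_j}$ within $\gamma+2\zeta$. By strong concavity, it lies within $\sqrt{2\gamma+4\zeta}$ of the projection of $y_{f_j}$ onto the closed convex hull of $\F$. That set contains $\tau$, and $y_f-\tau=(I-a\mathcal T)(f-\tau)$. Hence
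\[
\norm{f_{j+1}-\tau}\le\sqrt{1-a}\,\norm{f_j-\tau}+\sqrt{2\gamma+4\zeta}.
\]
Take $\gamma=\rho=c\varepsilon^2$ and $n$ as stated. After $O(\log(2/\varepsilon))$ steps, $\E\err(\pi_{f_j})\le\sqrt2\,\E\norm{f_j-\tau}\le\varepsilon$.

Each step maximizes a concave quadratic of bounded curvature. The Frank--Wolfe method reaches accuracy $\gamma$ using $O(1/\gamma)$ linear maximizations over $\F$, each accurate to a small multiple of $\gamma$~\cite[Theorem 1]{jaggi2013}. Since $\norm{h(w)}^2\le K$, least squares with targets $By_t$ maximizes $\frac1n\sum_t\ip{y_t}{h(W_t)}$ within $K/(2B)$. A large $B$ therefore supplies each linear maximization.

\emph{Item 2.} Consider the compact set of linear maps $\{Q_Puu^\top:P\in\Pc,\ u\in\U,\ \norm u=1\}$ on $\U$. If its convex hull missed zero, a separating functional would give $A$ with $\operatorname{tr}(AQ_Puu^\top)\ge1$ on the set, which is (Mult). So there is a finitely supported pair $(P,u)$, rescaled to $\norm u=r_0/2$, with
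\begin{equation}\label{eq:dual}
\E[Q_Puu^\top]=0.
\end{equation}
Multiply $u$ by an independent random sign. For any $u\in\U$ define
\begin{equation}\label{eq:shift}
u^P=u-\tfrac1K(\one^\top Pu)\one,\qquad\text{so that}\quad Ju^P=u,\quad Pu^P=Q_Pu,\quad\norm{u^P}_\infty\le2\norm u_\infty.
\end{equation}
Use the recipe $(P,u^P)$ with $S=\lceil e^k\rceil$ cells. By~\eqref{eq:law}, the posterior mean of $u$ after one observation $(z,x,y)$ is proportional to
\[
\tfrac12\E[uP_{zx}]+(2y-1)\I\{x=z\}\,\E[u\,(Q_Pu)_z].
\]
This is zero by sign symmetry and~\eqref{eq:dual}. So in the fresh experiment, given the transcript at any time, the cell values of $\tau$ are independent with mean zero and norm at most one.

Identify cellwise constant functions with vectors in $\U^S$, and write $|f|^2=\sum_{i\le S}\norm{f_i}^2$. Let
\[
\mathcal D=\{f\in\B^S:|f|^2\le k\},\qquad\F=\mathcal D\cup\{\tau\}.
\]
An element of $\mathcal D$ has at most $4k/\rho^2$ cells with $\norm{f_i}>\rho/2$. Encode their locations and rounded values, and set the other cells to zero. This gives
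\[
\Ent(\rho)=O\bigl(k\rho^{-2}(\log S+\log(2/\rho))\bigr)=O(k^2/\rho^3).
\]
The oracle returns the least-norm minimizer over $\mathcal D$, unless $\tau$ is strictly better.

Run the learner in the fresh experiment with a \emph{decoy} oracle that always answers from $\mathcal D$. Its answers carry no information about $\tau$. At a given call, the set
\[
\{f\in\B^S:\Lambda(f)<\min\nolimits_{\mathcal D}\Lambda\}
\]
is convex and misses the ball of radius $\sqrt k$. It therefore lies in a halfspace $\{f:\ip yf\ge\sqrt k\}$ with $|y|=1$, where $y$ is determined by what the learner has seen. By Hoeffding's inequality, $\tau$ lies in that halfspace with conditional probability at most $e^{-k/2}$.

Thus the real run and the decoy run can be coupled to agree except with probability $c+c^2$. In the decoy run, $\tau$ is symmetric on the unvisited cells and independent of the output. The expected error there is at least $(1-n/S)\,\E\spn(u)/2$. Take $\varepsilon_0=\E\spn(u)/4$ and $c$ small. Some realization of the random environment then has the stated error.
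\end{proof}

When (Hull) holds, STRUT learns the classes of Item 2 to any fixed accuracy in $O(k^2)$ rounds. The obstacle is therefore computational.

\begin{remark}[Linear IV can lose its first stage]
Take the pair $(P,u)$ of~\eqref{eq:dual} as the context, with the one-parameter model $\tau=\theta u$ and uniform $Z$. Under \textup{(Hull)}, $\theta$ is identified in every single context. Yet~\eqref{eq:dual} says that each interacted instrument $u_x(\I\{Z=z\}-1/K)$ is uncorrelated with the regressor $u_X$.
\end{remark}

Two tasks escape the barrier and need only (Hull): learning with explicit features, and evaluating a single policy.

\begin{proposition}[Linear effects]\label{prop:linear}
Assume \textup{(Hull)}. Let $\tau(w)=\Gamma(w)\theta^\star$, where the known matrix $\Gamma(w)\in\R^{K\times d}$ has columns in $\U$, $\norm{\Gamma(w)}_F\le1$, and $\norm{\theta^\star}\le1$. Expected error $7\sqrt{KL}\,n^{-1/4}$ is attainable in every $\Pc$-environment using $n$ evaluations of $M(\cdot)$, matrix arithmetic, and one convex quadratic program.
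\end{proposition}

\begin{proof}
Explore uniformly. With $\Gamma_t=\Gamma(W_t)$ and $E_0=0$, set
\[
M_t=M(\Gamma_tE_{t-1}\Gamma_t^\top),\qquad
E_t=E_{t-1}+\Gamma_t^\top(KM_te_{Z_t}e_{X_t}^\top-I)\Gamma_t.
\]
By Lemma~\ref{lem:response}, $\E\ip{E_{t-1}}{E_t-E_{t-1}}\le0$. Since $\E\norm{KM_te_{Z_t}}^2\le K^2L^2$, it follows that $\E\norm{E_n}_F^2\le4nK^2L^2$.

Let $\Sigma=\E\Gamma^\top\Gamma$, with empirical version $\hat\Sigma$, and let $\hat m=\frac1n\sum_tK\Gamma_t^\top M_te_{Z_t}Y_t$. Then $\hat m-E_n\theta^\star/n$ is the average of
\[
K\Gamma_t^\top M_te_{Z_t}\bigl(Y_t-\tau_{X_t}(W_t)\bigr)+\Gamma_t^\top\Gamma_t\theta^\star.
\]
By~\eqref{eq:moment} and $\Gamma_t^\top\one=0$, these terms have mean $\Sigma\theta^\star$ given the past. Their second moments are at most $9K^2L^2$. Hence $\E\norm{\hat m-\Sigma\theta^\star}\le5KL/\sqrt n$. Also $\E\norm{\hat\Sigma-\Sigma}_F\le1/\sqrt n$.

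Let $\hat\theta$ minimize $\theta^\top\hat\Sigma\theta-2\theta^\top\hat m$ on the unit ball. Then
\[
\E(\hat\theta-\theta^\star)^\top\Sigma(\hat\theta-\theta^\star)\le2\E\norm{\hat\Sigma-\Sigma}_F+4\E\norm{\hat m-\Sigma\theta^\star}\le22KL/\sqrt n.
\]
Output the greedy policy of $\Gamma\hat\theta$ and use $\spn(u)\le\sqrt2\norm u$.
\end{proof}

\begin{proposition}[Evaluation by regression]\label{prop:eval}
Assume \textup{(Hull)} and $\tau\in\F$, and fix a policy $\pi$. In every $\Pc$-environment, $\Vs(\pi)$ can be estimated within $\varepsilon$, with probability $1-\delta$, using $O(K^2L^2/\varepsilon^2)$ least-squares calls. The number of rounds is polynomial in $K$, $L$, $1/\varepsilon$, $\log(1/\delta)$ and $\Ent(c\varepsilon/(KL))$, for an absolute constant $c>0$.
\end{proposition}

\begin{proof}
Maintain a function $\hat P$ with values in $\conv\Pc$, and use $M_t=\hat P(W_t)^{-1}$. Let $\beta(f)=\E D_t(\pi,f)$. Its empirical version is linear in $f$. By Hoeffding's inequality on a net, a new batch and two calls either confirm $\sup_{\F}|\beta|\le\varepsilon/2$, or find $f\in\F$ and a sign $s$ with $s\beta(f)\ge\varepsilon/4$.

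In the first case, average $\alpha_t^\pi Y_t$ over one more batch. Its bias is $\beta(\tau)$. In the second case, the function $G=s\hat P^{-\top}e_\pi f^\top$ satisfies $\E\ip G{P-\hat P}\ge\varepsilon/4$ and $\norm G_F^2\le KL^2$. Replace $\hat P$ by the pointwise projection of $\hat P+\varepsilon G/(4KL^2)$ onto $\conv\Pc$. This lowers $\E\norm{\hat P-P}_F^2$ by at least $\varepsilon^2/(16KL^2)$. That quantity starts at no more than $2K$, so there are at most $32K^2L^2/\varepsilon^2$ updates. A union bound over the batches completes the proof.
\end{proof}

\subsection*{Weaker Outcome Models}

Let $T_x=\{u\in\U:u_x>u_y\text{ for all }y\ne x\}$. These open convex cones are disjoint, and their union is dense in $\U$.

\begin{lemma}[Rigidity]\label{lem:rigid}
Let $Q$ be an invertible linear map of $\U$. Suppose each $QT_x$ meets only one of the cones, say $T_{\varphi(x)}$. Then $\varphi$ is a permutation, and $Q$ is a positive multiple of the coordinate permutation $e_x\mapsto e_{\varphi(x)}$.
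\end{lemma}

\begin{proof}
Since $QT_x$ is open, density gives $Q\overline T_x\subseteq\overline T_{\varphi(x)}$. The sets $Q\overline T_x$ cover $\U$, so $\varphi$ is onto. The cone $T_{\varphi(x)}$ misses $Q\overline T_y$ for $y\ne x$, and therefore $Q\overline T_x=\overline T_{\varphi(x)}$. Now $\bigcap_{x\ne y}\overline T_x$ is the ray through $-Je_y$. Hence $QJe_y=\kappa_yJe_{\varphi(y)}$ with $\kappa_y>0$. Summing over $y$ gives $\sum_y\kappa_yJe_{\varphi(y)}=0$, so all $\kappa_y$ are equal.
\end{proof}

\begin{theorem}[Policy models and model-free comparison]\label{thm:weak}
Implied constants depend only on $\Pc$.
\begin{enumerate}[leftmargin=1.5em]
\item Under \textup{(Scale)}, if a finite class $\Pi$ contains a policy of error zero, then expected error $O(\sqrt{\log(2|\Pi|)/n})$ is attainable. If \textup{(Scale)} fails, the minimax error under this premise stays bounded away from zero, even when $\Pi$ consists of the constant policies.
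\item Under \textup{(Exact)}, every difference of policy values can be estimated at rate $O(n^{-1/2})$ with no outcome model. If \textup{(Exact)} fails, the minimax error stays bounded away from zero for some pair of constant policies.
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{Sufficiency.} Under (Scale) and uniform exploration, the bounded vector $\tilde Y_t=KQ_0^{-1}Je_{Z_t}Y_t$ has mean $\kappa_{P(W_t)}\tau(W_t)$ given $W_t$. Under (Exact), it gives unbiased estimates of value differences. For Item 1, let $\hat\pi$ maximize $\sum_t\tilde Y_{t,\pi(W_t)}$ over $\Pi$, and let $\pi^\star\in\Pi$ have error zero. Hoeffding's inequality gives
\[
\E\bigl[\kappa_{P(W)}\bigl(\tau_{\pi^\star(W)}(W)-\tau_{\hat\pi(W)}(W)\bigr)\bigr]=O\bigl(\sqrt{\log(2|\Pi|)/n}\bigr).
\]
The integrand is nonnegative, and $\kappa_P$ is bounded below by compactness.

\emph{Necessity in Item 1.} By Proposition~\ref{prop:singular} we may assume (Hull). Choose $P_1,P_2\in\Pc$ such that $Q_{P_2}^{-1}Q_{P_1}$ is not a positive multiple of the identity. By Lemma~\ref{lem:rigid}, there are $x\ne y$ and small vectors $u_1\in T_x$, $u_2\in T_y$ with $Q_{P_1}u_1=Q_{P_2}u_2$. In the notation of~\eqref{eq:shift}, consider the equally weighted recipes
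\[
\{(P_1,u_1^{P_1}),\,(P_2,0)\}\qquad\text{and}\qquad\{(P_1,0),\,(P_2,u_2^{P_2})\}.
\]
They have the same signature. The constant policy $x$ has error zero under the first, and $y$ under the second. On an unvisited cell, any choice other than $x$ has a fixed positive expected cost under the first recipe. Any choice other than $y$ has such a cost under the second. The output has the same law under both, so one of the two errors is bounded below.

\emph{Necessity in Item 2.} There are $P_1,P_2\in\Pc$ and small $u_1,u_2\in\U$ with
\[
Q_{P_1}u_1+Q_{P_2}u_2=0,\qquad u_1+u_2\ne0.
\]
Indeed, if some $Q_{P_1}$ is singular, take a null vector $u_1$ and $u_2=0$. Otherwise take $Q_{P_1}\ne Q_{P_2}$, choose $u_2$ on which they differ, and put $u_1=-Q_{P_1}^{-1}Q_{P_2}u_2$. The two equally weighted recipes $\{(P_i,su_i^{P_i})\}_{i=1,2}$, for $s=\pm1$, have the same signature. As $S\to\infty$, their average effect vectors tend in probability to $s(u_1+u_2)/2$. Two coordinates of $u_1+u_2$ differ, and the corresponding value difference cannot be estimated under both signs.
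\end{proof}

\subsection*{When the Objectives Conflict}

\begin{theorem}[The REC--TRT tradeoff]\label{thm:conflict}
Let $\F$ be finite and suppose $\tau\in\F$.
\begin{enumerate}[leftmargin=1.5em]
\item Under \textup{(Align)}, one learner has $\Reg_n\le\sqrt{2Kn\log|\F|}$ against all recommendation policies, and
\[
\E\err\le\frac{1}{\min_P\kappa_P}\sqrt{\frac{2K\log|\F|}{n}}.
\]
\item Suppose \textup{(Hull)} holds and \textup{(Align)} fails. There is $c>0$, depending only on $\Pc$, such that for all $n$ and $R\ge1$ some two-element $\F$ has the following property. Every learner that guarantees $\Reg_n\le R$ against constant recommendations has worst-case expected error at least $c/\sqrt R$.
\item Under \textup{(Hull)}, for each integer $1\le R\le n$, one learner has
\[
\Reg_n\le R+\sqrt{2Kn\log|\Pi_{\mathrm{rec}}|},\qquad \E\err=O\bigl(L\sqrt{K\log(2|\F|)/R}\bigr).
\]
\end{enumerate}
\end{theorem}

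\begin{proof}
We use the fact that Exp4 with $m$ experts, $K$ actions and rewards in $[0,1]$ has expected regret at most $\sqrt{2Kn\log m}$~\cite[Theorem 18.1]{lattimore2020}. For Item 3, run STRUT for $R$ rounds and then Exp4.

\emph{Item 1.} Let $\varphi$ be the permutation in (Align). Then $(P\mu)_{\varphi(x)}$ equals $\kappa_P\tau_x$ plus a term that does not depend on $x$. So the regret of recommending $\varphi(x)$ is $\kappa_P$ times the error of assigning $x$. Run Exp4 on the experts $\varphi\circ\pi_f$ for $f\in\F$, which include an optimal recommendation policy. Output $\pi_f$, with $f$ drawn from the Exp4 weights of a uniformly random round.

\emph{Item 2.} Some $\bar P\in\conv\Pc$ has $Q_{\bar P}$ not a positive multiple of a permutation. Otherwise the connected set $\{Q_P:P\in\conv\Pc\}$ would lie on one of finitely many disjoint rays, and (Align) would hold. Write $\bar P=\E P$ with $P\in\Pc$ finitely supported.

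Apply Lemma~\ref{lem:rigid} to $Q_{\bar P}^{-1}$. For some $z$, the connected set $Q_{\bar P}^{-1}T_z$ meets two of the cones, so it contains a point $u_0$ lying in none of them. At $u_0$, two treatments $x\ne y$ tie for best, while $z$ is the unique best recommendation under $\bar P$. Rescale so that $\norm{u_0}_\infty\le r_0/2$, and put
\[
v=e_x-e_y-(\bar P_{zx}-\bar P_{zy})\one,\qquad u_\pm=u_0\pm\varepsilon v,\qquad\F=\{Ju_+,Ju_-\}.
\]
Then $(\bar Pv)_z=0$. For all small $\varepsilon$, the pairs $(P,u_\pm)$ are recipes, and under both signatures $z$ beats every other recommendation by a fixed $\gamma>0$.

Average the regret guarantee over the random environment and let $S\to\infty$. In the fresh experiment, the expected number of rounds with $Z_t\ne z$ is then at most $R/\gamma$. Rounds with $Z_t=z$ contribute no divergence. By Lemma~\ref{lem:mix}, the total divergence is $O(\varepsilon^2R)$. Take $\varepsilon$ to be a small multiple of $R^{-1/2}$, so that total variation is at most $1/2$. For any treatment $a$, the two errors sum to at least
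\[
(u_{+,x}-u_{+,a})+(u_{-,y}-u_{-,a})\ge\varepsilon(v_x-v_y)=2\varepsilon.
\]
One of the two expected errors is therefore at least $\varepsilon/2$.
\end{proof}

Outside (Align), a learner with $O(\sqrt n)$ recommendation regret thus has worst-case treatment error of order at least $n^{-1/4}$. This holds even with strong instruments and exact homogeneity.

\section{Standard Compliance Families}
\label{sec:families}

With two treatments, $Q_P$ is the scalar first stage $P_{11}-P_{21}$. Then (Hull), (Mult), (Scale) and (Align) all say that it has a fixed nonzero sign. For any $K$, all-or-nothing compliance, $P=\kappa I+(1-\kappa)\one p^\top$ with $\kappa\ge\kappa_0>0$ and $p$ a probability vector, satisfies (Align). The conditions separate in the next two families. Table~\ref{tab:families} collects the results.

\begin{proposition}[Bounded noncompliance]\label{prop:eta}
Let $K\ge3$, $0\le\eta<1$, and $\Pc_\eta=\{P:P_{zz}\ge1-\eta\text{ for all }z\}$.
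\begin{enumerate}[leftmargin=1.5em]
\item \textup{(Hull)} holds if and only if $\eta<1/2$. In that case $L\le1/(1-2\eta)$.
\item \textup{(Mult)} holds if and only if
\[
\eta<\eta_K:=\frac{2}{3+\sqrt{2\lfloor K^2/4\rfloor/K}}.
\]
\item Each of \textup{(Scale)}, \textup{(Exact)} and \textup{(Align)} holds if and only if $\eta=0$.
\end{enumerate}
\end{proposition}

\begin{proof}
The family is convex. It consists of the matrices $(1-\eta)I+\eta G$ with $G$ stochastic, so $\norm{Pu}_\infty\ge(1-2\eta)\norm u_\infty$. For $\eta\ge1/2$ it contains a matrix whose first two rows both equal $(e_1+e_2)^\top/2$. This proves Item 1.

For Item 2, the set of valid maps $A$ is convex and invariant under conjugation by permutations. Averaging a valid $A$ therefore gives a valid multiple of the identity, and the multiple is positive because $I\in\Pc_\eta$. So (Mult) holds exactly when $\ip u{Pu}>0$ for all $P\in\Pc_\eta$ and all unit $u\in\U$. Minimizing row by row,
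\[
\min_G\ip u{Gu}=-\tfrac12\norm u_1\spn(u)=-\max_{H,\ x\in H,\ y\notin H}\ip{J\one_H}u\,\ip{e_x-e_y}u,
\]
where $H$ ranges over subsets of $[K]$. For $a=J\one_H$ and $a'=e_x-e_y$, the maximum of $\ip au\ip{a'}u$ over unit $u$ is $(\norm a\norm{a'}+\ip a{a'})/2$. Here $\norm a^2=|H|(K-|H|)/K$, $\norm{a'}^2=2$ and $\ip a{a'}=1$. The condition becomes
\[
1-\eta>\tfrac\eta2\Bigl(1+\sqrt{2\lfloor K^2/4\rfloor/K}\Bigr),
\]
which is $\eta<\eta_K$.

For Item 3, let $\eta>0$ and $P=I-\eta e_1(e_1-e_2)^\top$. Then $Q_P$ differs from $Q_I$ by a map of rank one. Since $\dim\U\ge2$, the two are not proportional.
\end{proof}

For example, $\eta_8=2/5$ and $\eta_{50}=1/4$. With fifty treatments and $70\%$ compliance in every context, treatment policies are learnable with $L\le2.5$, but not by any polynomial black-box reduction to convex risk minimization.

Next, let treatment $K$ be no treatment and let recommendation $K$ be no encouragement. Absence of defiers means that $C(z)\in\{z,C(K)\}$ for $z<K$. Suppose that each encouragement draws at least a share $\kappa>0$ of the population out of no treatment. The compliance matrices then lie in
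\[
\Pc^{\mathrm{enc}}_\kappa=\{P:\ P_{zx}\le P_{Kx}\ \text{and}\ P_{zK}\le P_{KK}-\kappa\ \text{ for all }z<K,\ x\ne z\}.
\]

\begin{proposition}[Encouragement without defiers]\label{prop:enc}
For every $\kappa\in(0,1]$, the family $\Pc^{\mathrm{enc}}_\kappa$ satisfies \textup{(Hull)} with $L\le5/\kappa$. If $K\ge3$, then \textup{(Mult)} fails for all sufficiently small $\kappa$.
\end{proposition}

\begin{proof}
The family is convex, and its diagonal entries are at least $\kappa$. Given $u$, choose $z<K$ to maximize $|u_z-u_K|$. Changing the sign of $u$ if needed, $u_z$ is then the largest coordinate. Hence
\[
(Pu)_z-(Pu)_K=\sum_{x\ne z}(P_{Kx}-P_{zx})(u_z-u_x)\ge\kappa(u_z-u_K)\ge\tfrac\kappa2\spn(u).
\]
It follows that $\norm u_\infty\le\norm{Pu}_\infty+\spn(u)\le(1+4/\kappa)\norm{Pu}_\infty$.

Suppose (Mult) held along a sequence $\kappa\to0$. Normalize the maps $A$ and pass to a limit $A\ne0$. If $P$ satisfies the defining inequalities with $\kappa=0$, then $(1-\kappa)P+\kappa I\in\Pc^{\mathrm{enc}}_\kappa$, so $\ip u{AQ_Pu}\ge0$ for all $u\in\U$. For $z<K$ and $x\ne z$, apply this to the matrix whose row $z$ is $e_z^\top$ and whose other rows are $e_x^\top$. We get
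\[
\ip u{AJe_z}\,\ip u{e_z-e_x}\ge0\qquad\text{for all }u\in\U.
\]
This forces $AJe_z$ to be a multiple of $e_z-e_x$. Two choices of $x$ are available, so $AJe_z=0$. The vectors $Je_z$ with $z<K$ span $\U$, which contradicts $A\ne0$.
\end{proof}

\begin{table}[t]
\centering
\small
\begin{tabular}{p{0.27\textwidth} p{0.19\textwidth} p{0.21\textwidth} p{0.21\textwidth}}
\hline
\textbf{Family} & \textbf{TRT from an effect model} & \textbf{TRT by a regression oracle} & \textbf{REC and TRT together} \\
\hline
Two treatments & One-signed first stage & Same condition & Same condition \\
All-or-nothing compliance & Yes & Yes & Yes \\
Noncompliance at most $\eta$, $K\ge3$ & $\eta<1/2$ & $\eta<\eta_K\sim\sqrt{8/K}$ & $\eta=0$ \\
Encouragement matrices, $K\ge3$ & Every $\kappa>0$ & Not for small $\kappa$ & Not for small $\kappa$ \\
\hline
\end{tabular}
\caption{What each compliance family permits when $P(w)$ is otherwise arbitrary.}
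\label{tab:families}
\end{table}

\section{Conclusion}

Treatment learning in rich contexts does not require an estimate of compliance. Given a model of effects, it requires exactly that no mixture of the possible compliance matrices be singular. Majority compliance ensures this, and so does an encouragement design with no defiers and positive take-up. Stronger conditions are needed to reduce the problem to regression, to weaken the outcome model, or to avoid a choice between present and future patients. Most of these distinctions appear only with three or more treatments.

The results have limits. Homogeneity and the effect model are assumed, and the certificate does not test them. The lower bounds restrict compliance only through its matrices, and they treat equally many recommendations and treatments. For adaptive designs, the upper and lower bounds on the error differ by a factor of order $\sqrt{K/c_0}$, and we have not determined the exact dependence on $K$ for a general family.

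\end{document}
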